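# The Limits of Time-Invariant Observers for a Distributed Linear System with a Changing Neighbor Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** The capabilities of time-invariant linear observers are determined for $m$ agents which estimate the state of a jointly observable system $\dot x=Ax$, $y_i=C_ix$, while their neighbor graph switches within a given family of strongly connected graphs. "Time-invariant" means that each agent feeds the signals it currently receives into a linear system, of any dimension, whose coefficients depend neither on time nor on the current neighbor set. Communication is continuous and free of delay. A necessary and sufficient condition for the existence of an asymptotically correct observer of this type is derived for every family and every dwell time. For this class it proves a conjecture of Wang, Morse, Fullmer and Liu: if $m\ge3$ and every connected undirected graph may occur, then such an observer exists only when each pair $(C_i,A)$ is detectable, however long the dwell time. The infimum of the achievable relative error is also found for every system and family. Suppose that $m\ge3$, that switching among all strongly connected graphs is arbitrary, and that some non-decaying mode is visible to only one agent. Then at every other agent this infimum is at least $\tanh((m-2)\ln\phi)$, where $\phi$ is the golden ratio, and in suitable state coordinates equality holds.

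## I. Introduction

In [1], Wang, Morse, Fullmer and Liu introduced a hybrid observer with which $m$ agents can estimate the state of a jointly observable linear system exponentially fast while their neighbor graph changes. All that is asked of the graph is that it stay strongly connected. The price is a more elaborate architecture than that of the time-invariant observer of [2] for fixed graphs. There are event times, an inner iteration, and an averaging step which must be adjusted to the current number of neighbors. The authors of [1] conjectured that no time-invariant linear system can do the same job without further qualification, and asked whether this is so.

This paper proves the conjecture for the general class of time-invariant observers defined in [2], and identifies exactly which qualification is needed. It also computes how close these observers can come when they cannot be exact. For the three-agent system simulated in [1], under arbitrary switching among all strongly connected graphs, the limiting relative error is $1/\sqrt5$. No increase in dimension or gain can lower it.

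## II. The Problem

Each agent $i\in\mathbf m=\{1,\dots,m\}$ senses one output of the jointly observable system

$$\dot x=Ax,\qquad y_i=C_ix,\qquad x\in\mathbb R^n. \tag{1}$$

Let $L_i$ be a matrix with orthonormal rows whose kernel is the unobservable space of $(C_i,A)$. Define $\bar A_i$ and $\bar C_i$ by $L_iA=\bar A_iL_i$ and $C_i=\bar C_iL_i$. Write $\mathcal X^+$ for the modal subspace of the eigenvalues of $A$ with nonnegative real parts, and assume $\mathcal X^+\ne0$. The columns of $U$ form an orthonormal basis of $\mathcal X^+$. The symbol $|\cdot|$ denotes the two-norm and a prime denotes transposition.

A neighbor graph is identified with the matrix $a$ in which $a_{ij}=1$ if agent $j$ is a neighbor of agent $i$, and $a_{ij}=0$ otherwise. In the first case there is an arc from $j$ to $i$. Every agent is its own neighbor. Fix a nonempty family $\mathcal G$ of strongly connected graphs and a dwell time $\tau_D\ge0$. An *admissible signal* is a right-continuous, piecewise constant map $a:[0,\infty)\to\mathcal G$ whose pieces have length at least $\tau_D$ and which switches finitely often on bounded intervals. The case $\tau_D=0$ is called arbitrary switching. Set

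$$\mathcal K=\mathcal G\ \text{ if }\tau_D>0,\qquad \mathcal K=\text{convex hull of }\mathcal G\ \text{ if }\tau_D=0 .$$

By a *time-invariant observer* is meant a system

$$\dot z_i=\sum_{j}a_{ij}(t)(H_{ij}z_j+K_{ij}y_j),\qquad x_i=\sum_{j}a_{ij}(t)(M_{ij}z_j+N_{ij}y_j),\qquad i\in\mathbf m, \tag{2}$$

with constant coefficient matrices of any finite dimensions. This is the general form of [2, (3)–(4)], with the sums taken over current neighbors. The design may use full knowledge of (1), $\mathcal G$ and $\tau_D$.

The observer is *correct* if $x_i-x\to0$ for every $i$, every admissible signal and every initial state. It has *relative error* $\varepsilon\ge0$ at agent $i$ if there are constants $g,\lambda>0$ such that, for all admissible signals and initial states,

$$|x_i(t)-x(t)|\le\varepsilon|x(t)|+ge^{-\lambda t}\big(|x(0)|+|z(0)|\big),\qquad t\ge0. \tag{3}$$

The estimate $x_i=0$ has relative error $1$. Let $\varepsilon_i$ be the infimum of the relative errors at agent $i$ over all observers (2). The problem is to decide when a correct observer exists, and to compute $\varepsilon_i$.

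### A. Background

For a fixed strongly connected graph, correct time-invariant observers always exist [2], [3]. The solutions known to us for changing graphs all let an agent's coefficients respond to the graph. The hybrid observer [1], [4] divides by the current number of neighbors. So does the continuous-time observer of [5], [6], which works for any positive dwell time. The couplings $\sum_ja_{ij}(t)(x_j-x_i)$ used in [7], [8] multiply $x_i$ by a graph-dependent number, and the observer of [9] selects neighbors by the age of their data. In particular, [5] shows that under a positive dwell time the conjecture would be false if "time-invariant" allowed coefficients that depend on the neighbor set. We know of no earlier existence criterion or error formula for (2) under switching.

Several ideas below are borrowed. The local observers are those of [1]. Lemma 1 is a linear version of the infinite-time relaxation theorem of [10]. Lemma 2 plays the role of the observer design equations of [2], and its proof uses a universal input in the sense of [11]. Lemma 4 adapts the principle, used in prediction by Drucker [12], that the running averages of a bounded signal are nearly steady at most time scales. Lemma 5 rests on the classical fact that cyclic products determine an irreducible matrix up to diagonal similarity [13]. Each lemma is proved here in the form needed.

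## III. Observer

The observers which match our lower bounds are assembled from two kinds of components, both of the form (2).

*1) Local observers.* Agent $j$ runs $\dot w_j=\bar A_jw_j+K_j(\bar C_jw_j-y_j)$. The gain $K_j$ is chosen so that $w_j-L_jx$ decays faster than $e^{-\lambda t}$, where $\lambda$ is the rate sought in (3).

*2) Relays.* A *walk* of length $r\ge1$ is any sequence of labels $\pi=(k_0,\dots,k_r)$, with repetitions allowed. Its origin is $o(\pi)=k_0$. For $m\times m$ matrices $a^{(1)},\dots,a^{(r)}$ and $a$, define

$$\pi(a^{(1)},\dots,a^{(r)})=\prod_{l=1}^ra^{(l)}_{k_lk_{l-1}},\qquad \pi(a)=\pi(a,\dots,a).$$

A *relay* along $\pi$ carries a signal $v$ from agent $k_0$ to agent $k_r$. It is specified by a square matrix $X$ and positive rates $\mu$ and $\omega_1,\dots,\omega_J\ge\mu$. Its equations are

$$\begin{aligned}
\dot u_l^\nu&=(X-\omega_\nu I)u_l^\nu+\omega_\nu a_{k_lk_{l-1}}(t)\,u_{l-1}^\nu,\qquad u_0^\nu=v,\\
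\dot{\bar u}&=(X-\mu I)\bar u+\frac\mu J\sum_{\nu=1}^Ju_r^\nu ,
\end{aligned} \tag{4}$$

for $1\le l\le r$ and $1\le\nu\le J$. Agent $k_l$ holds the states $u_l^\nu$, and agent $k_r$ holds the output $\bar u$. All relays in one observer use the same rates.

Roughly speaking, a relay delivers $v$ multiplied by $\pi(a)$, a factor which the receiver does not know. Relays will be combined in two ways. In the first, the unknown factors cancel exactly when the agents' estimates agree, and what is left over is fed back as a correction. In the second, the $w_j$ are fed forward with weights that keep the total gain close to the identity.

## IV. Main Results

A *relation* at agent $k$ is a collection of real numbers $c_\pi$, indexed by the walks of some common length $r$ which end at $k$, such that

$$\sum_\pi c_\pi\,\pi(a^{(1)},\dots,a^{(r)})=0\qquad\text{for all }a^{(1)},\dots,a^{(r)}\in\mathcal G. \tag{5}$$

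For instance, if the arc from $j$ to $k$ is always present, then $a_{kj}-a_{kk}=0$ is a relation. A list of vectors $(e_1,\dots,e_m)$ is *hidden at* $a\in\mathcal K$ if $e_j\in\mathcal X^+\cap\ker L_j$ for all $j$ and

$$\sum_\pi c_\pi\,\pi(a)\,e_{o(\pi)}=0\qquad\text{for every relation.} \tag{6}$$

**Theorem 1.** *For any jointly observable system (1), any family $\mathcal G$ of strongly connected graphs and any $\tau_D\ge0$, the following are equivalent.*

1. *There is a correct time-invariant observer.*
2. *No nonzero list is hidden at any $a\in\mathcal K$.*
3. *There is a time-invariant observer which satisfies (3) with $\varepsilon=0$ at every agent.*

*If statement 2 remains true with $\mathbb R^n$ in place of $\mathcal X^+$, then the rate $\lambda$ in statement 3 can be pre-assigned.*

For two natural kinds of family the condition becomes explicit.

**Corollary 1.** *Let $m\ge3$ and $\tau_D\ge0$.*

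*(a) Suppose that $\mathcal G$ contains every graph obtained from the complete graph by deleting both arcs between one pair of agents. Then a correct time-invariant observer exists if and only if every pair $(C_i,A)$ is detectable.*

*(b) Suppose that $\mathcal G$ consists of all strongly connected graphs which contain a given directed graph $\mathbb P$ on $\mathbf m$. Then a correct time-invariant observer exists if and only if (1) is detectable from the outputs of each weakly connected component of $\mathbb P$.*

Part (a) proves the conjecture of [1] for the class (2). The switching may be slow, the graphs undirected, and only one link down at a time. Even so, a time-invariant observer can succeed only if no agent needed to communicate in the first place. Part (b) says how many reliable arcs remove the obstruction, and shows that their directions are irrelevant.

To describe the best accuracy, let $d$ be a vector with nonzero entries and write $d\cdot a$ for the matrix with entries $d_ja_{jk}/d_k$. For $a\in\mathcal K$, let $\mathcal D(a)$ be the set of positive vectors $d$ with $d\cdot a\in\mathcal K$.

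**Theorem 2.** *Under the hypotheses of Theorem 1,*

$$\varepsilon_i=\sup_{a\in\mathcal K}\ \inf_{F_1,\dots,F_m}\ \sup_{d\in\mathcal D(a)}\ \Big|\Big(\sum_j\frac{d_i}{d_j}F_jL_j-I\Big)U\Big|, \tag{7}$$

*where the $F_j$ range over real matrices of compatible sizes. In particular, $\varepsilon_i=0$ if $\tau_D>0$, or if in every graph of $\mathcal G$ each vertex has equal in-degree and out-degree.*

Thus for the family of all connected undirected graphs the relative error can be made as small as desired, although by Corollary 1 it generally cannot be made zero. For directed graphs under arbitrary switching there is a positive floor. Let $\phi=(1+\sqrt5)/2$.

**Theorem 3.** *Let $m\ge3$, let $\mathcal G$ consist of all strongly connected graphs, and let $\tau_D=0$. Set*

$$\varepsilon^*=\frac{\phi^{2m-4}-1}{\phi^{2m-4}+1}=\tanh\big((m-2)\ln\phi\big).$$

*(a) If a nonzero vector in $\mathcal X^+$ is unobservable to all agents except agent $j$, then $\varepsilon_i\ge\varepsilon^*$ for all $i\ne j$.*

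*(b) If $\mathbb R^n$ has an orthonormal basis each of whose vectors lies in the row space of some $L_j$, then $\varepsilon_i\le\varepsilon^*$ for all $i$.*

Every jointly observable system satisfies the hypothesis of (b) once $n$ independent rows of the $L_j$ are taken as coordinates. For $m=3,5,10$ the floor $\varepsilon^*$ is approximately $0.447$, $0.894$ and $0.999$.

### A. Example

The system simulated in [1] has

$$A=\begin{bmatrix}0&0.4&0&0\\0&0&0&0\\0&0&0&2\\0&0&-2&0.2\end{bmatrix},\qquad
\begin{aligned}C_1&=[\,1\ \ 0\ \ 0\ \ 0\,],\\C_2&=[\,0\ \ 1\ \ 0\ \ 0\,],\\C_3&=[\,0\ \ 0\ \ 1\ \ 1\,].\end{aligned}$$

Here $\mathcal X^+=\mathbb R^4$. Agent 1 can observe the first two coordinates, agent 2 the second, and agent 3 the last two.

If the graph switches among the three undirected paths on three vertices, then by Corollary 1(a) no time-invariant observer is correct, whatever the dwell time. Suppose instead that the arcs $1\to2$ and $3\to2$ are permanent, while the others switch arbitrarily subject to strong connectivity. Then a correct observer exists by Corollary 1(b), even though agents 1 and 3 have no reliable incoming link.

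If all strongly connected graphs may occur and $\tau_D=0$, then Theorem 3 gives $\varepsilon_1=\varepsilon_2=\varepsilon_3=1/\sqrt5$. To see where this number comes from, keep the arcs $3\to2$, $3\to1$ and $2\to1$ present. Alternate rapidly between adding the path $1\to2\to3$, for a fraction $1/\phi$ of the time, and adding the arc $1\to3$. The average graph is

$$a=\begin{bmatrix}1&1&1\\\phi^{-1}&1&1\\\phi^{-2}&\phi^{-1}&1\end{bmatrix},\qquad\text{and}\qquad a'=(1,\phi,\phi^2)\cdot a .$$

Reversing all arcs therefore multiplies the averaged response of agent 3 to $y_1$ by $\phi^2$, for every observer (2). The two responses cannot both be accurate. Conversely, the combination $\frac45a_{31}+\frac{2\phi}5a_{32}a_{21}$ of two walks from 1 to 3 stays within $1/\sqrt5$ of $1$ on all of $\mathcal K$.

## V. Analysis

### A. Two properties of every observer

With $\chi=(x,z)$, equations (1) and (2) read $\dot\chi=B(a)\chi$, and the stacked errors $x_i-x$ equal $E(a)\chi$. Both $B$ and $E$ are affine in $a$, so these equations make sense for any constant $a\in\mathcal K$.

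**Lemma 1.** *If an observer is correct, then its errors also tend to zero for every constant $a\in\mathcal K$. If it satisfies (3), then it also does so for every constant $a\in\mathcal K$, with the same $\varepsilon$, $g$ and $\lambda$.*

**Proof of Lemma 1:** Only the case $\tau_D=0$ needs proof. Write $a=\sum_s\theta_sa^{(s)}$ as a convex combination of members of $\mathcal G$ with positive weights. Consider the signal of period $h$ which holds each $a^{(s)}$ in turn for time $\theta_sh$. By the Lie product formula, its transition matrix tends to $e^{B(a)t}$ uniformly on bounded intervals as $h\to0$. Each $a^{(s)}$ is active at some time within $h$ of any given $t$. Hence (3) holds along $e^{B(a)t}\chi$ with each of the readouts $E(a^{(s)})$. By convexity it holds with $E(a)$.

For the first assertion, use on each interval $[k,k+1)$ such a signal with period at most $e^{-k^2}$. Take the period so small that the transition matrix from time $k$ stays within $e^{-k^2}$ of $e^{B(a)(t-k)}$ on the interval. Let $\Phi(t)$ be the resulting transition matrix from time $0$, and put $V(t)=e^{-B(a)t}\Phi(t)$. Then

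$$|V(t)V(k)^{-1}-I|\le e^{-k^2+2(k+1)|B(a)|},\qquad k\le t\le k+1 .$$

Thus $V(t)$ tends to a nonsingular limit $V_\infty$ faster than any exponential, and so $\Phi(t)V_\infty^{-1}\chi-e^{B(a)t}\chi\to0$ for every $\chi$. The errors along the switched trajectory tend to zero. Each $a^{(s)}$ is active within $e^{-k^2}$ of any $t\in[k,k+1)$, and over so short a time $e^{B(a)t}\chi$ changes by $o(1)$. Therefore $E(a^{(s)})e^{B(a)t}\chi\to0$ for each $s$, and the same is true of $E(a)$. ∎

**Lemma 2.** *For a correct observer there is a subspace $\mathcal U$ such that $B(a)\mathcal U\subset\mathcal U\subset\ker E(a)$ for all $a\in\mathcal G$, and whose projection on the $x$ coordinates contains $\mathcal X^+$.*

**Proof of Lemma 2:** By a *word* is meant a finite concatenation of constant pieces with values in $\mathcal G$, each of finite length greater than $\tau_D$. Let $\mathcal U_\sigma$ be the space of initial states which produce zero error throughout the word $\sigma$, and put $\mathcal U=\bigcap_\sigma\mathcal U_\sigma$. Clearly $\mathcal U\subset\ker E(a)$. For $t>\tau_D$ the matrix $e^{B(a)t}$ maps $\mathcal U$ into, and hence onto, itself. Differentiation gives $B(a)\mathcal U\subset\mathcal U$.

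Choose $\sigma$ so that $\mathcal U_\sigma$ has least dimension. Let $T$ be its duration and $\Psi$ its transition matrix. Appending a word to $\sigma$ cannot shrink $\mathcal U_\sigma$, so $\Psi\mathcal U_\sigma\subset\mathcal U$. Comparing dimensions gives $\mathcal U_\sigma=\mathcal U$. The supremum of the error over $\sigma$ is therefore a norm on the quotient by $\mathcal U$.

Correctness for the periodic repetition of $\sigma$ now implies that $\Psi^k\to0$ on this quotient. Hence $e^{AkT}\to0$ on the quotient of $\mathbb R^n$ by the projection of $\mathcal U$. That projection is $A$-invariant, so it must contain $\mathcal X^+$. ∎

### B. Properties of relays

Extend each admissible signal by setting $a(t)=a(0)$ for $t<0$. For bounded $f$ define

$$(R_\omega f)(t)=\int_0^\infty\omega e^{-\omega s}f(t-s)\,ds .$$

If $f$ is also Lipschitz, integration by parts gives

$$R_\omega\dot f=\omega(f-R_\omega f). \tag{8}$$

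The *gain* $h_\pi(t)$ of the relay (4) is defined by

$$h_0^\nu=1,\qquad h_l^\nu=R_{\omega_\nu}\big(a_{k_lk_{l-1}}h_{l-1}^\nu\big),\qquad h_\pi=\frac1J\sum_\nu R_\mu h_r^\nu .$$

All of these functions take values in $[0,1]$. Note that $h_r^\nu(t)$ is the expectation of $\pi(a(t_1),\dots,a(t_r))$ over random times $t_1\le\dots\le t_r\le t$ whose $r$ successive gaps are independent and exponential with mean $1/\omega_\nu$. It follows from (5) that

$$\sum_\pi c_\pi h_\pi(t)=0\qquad\text{for every relation and every }t. \tag{9}$$

Write $\|f\|=\sup_{0\le s\le t}e^{\lambda s}|f(s)|$, where the finite horizon $t$ is arbitrary. The symbol $c_0$ will stand for $|x(0)|+|z(0)|$ times a constant which is independent of the horizon and of the signal. The constant may change from line to line.

**Lemma 3.** *Suppose that $\mu\ge2(|X|+\lambda)$ and that $v$ is a fixed linear function of $z_{k_0}$. Then*

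$$\|\bar u-h_\pi v\|\le c_0+\frac{2^{r+2}}\mu\,\|\dot v-Xv\| .$$

**Proof of Lemma 3:** Put $\eta=\dot v-Xv$ and suppress $\nu$. The differences $\tilde u_l=u_l-h_lv$ satisfy $\tilde u_0=0$ and

$$\dot{\tilde u}_l=(X-\omega I)\tilde u_l+\omega a_{k_lk_{l-1}}\tilde u_{l-1}-h_l\eta .$$

Since $\omega-|X|-\lambda\ge\omega/2$, variation of constants gives $\|\tilde u_l\|\le c_0+2\|\tilde u_{l-1}\|+2\|\eta\|/\mu$. The same estimate applies to the output stage, with the average of the $\tilde u_r^\nu$ as its input. Iterating over the $r+1$ stages proves the lemma. ∎

The next lemma says that suitable relays behave as if they were averaging over constant members of $\mathcal K$, no matter how the graph switches.

**Lemma 4.** *Let a finite set of walks and numbers $\mu,\delta>0$ be given. There are rates $\omega_1,\dots,\omega_J\ge\mu$ such that, for every admissible signal and every $t$, the vector $(h_\pi(t))_\pi$ lies within $\delta$ of the convex hull of $\{(\pi(b))_\pi:b\in\mathcal K\}$.*

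**Proof of Lemma 4:** Suppose first that $\tau_D>0$, and take $J=1$. If there is no switch in $(t-\theta,t]$, then Markov's inequality gives $|h_r^1(t)-\pi(a(t))|\le r/(\omega_1\theta)$. The remaining times lie in intervals of length $\theta$ whose left ends are at least $\tau_D$ apart. Their weight under $R_\mu$ is $O(\theta)$, uniformly in the signal. Choosing $\theta$ small and then $\omega_1$ large makes $(h_\pi)_\pi$ uniformly close to $(R_\mu\pi(a))_\pi$, which lies in the convex hull.

Now let $\tau_D=0$. Take $J\ge2$ and set $\omega_\nu=\mu J^{2\nu}$. For a given $\nu$ write $\omega=\omega_\nu$, $\omega^-=\omega/J$ and $\omega^+=\omega J$. For an entry $\alpha(t)$ of $a(t)$ define $\alpha^\pm=R_{\omega^\pm}\alpha$. The function $\alpha^+$ at scale $\nu$ coincides with $\alpha^-$ at scale $\nu+1$.

We first show that $\alpha^+$ and $\alpha^-$ are close at most scales. Put

$$\gamma=\frac1{\omega^-}-\frac1{\omega^+},\qquad \psi=\frac{\alpha^-}{\omega^-}-\frac{\alpha^+}{\omega^+}=\gamma\alpha^--\frac{\alpha^+-\alpha^-}{\omega^+}.$$

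Since $\dot\alpha^\pm=\omega^\pm(\alpha-\alpha^\pm)$, we have $\dot\psi=\alpha^+-\alpha^-$. Hence $\frac d{dt}\psi^2\le2\gamma\alpha^-(\alpha^+-\alpha^-)$, which can be rewritten as

$$(\alpha^+-\alpha^-)^2\le(\alpha^+)^2-(\alpha^-)^2-\frac1\gamma\frac d{dt}\psi^2 .$$

Apply $R_\mu$. Because $|\psi|\le1/\omega^-$ and $\gamma\ge1/(2\omega^-)$, equation (8) shows that the last term contributes at most $2\mu/\omega^-=2J^{1-2\nu}$. The other terms on the right telescope in $\nu$, so $\sum_\nu R_\mu(\alpha^+-\alpha^-)^2\le3$. By the Cauchy–Schwarz inequality,

$$\frac1J\sum_\nu R_\mu|\alpha^+-\alpha^-|\le\sqrt{3/J}. \tag{10}$$

Next fix a walk. Let $\alpha_l=a_{k_lk_{l-1}}$, $P_0=1$ and $P_l=\alpha_1^-\cdots\alpha_l^-$. At each scale,

$$\begin{aligned}h_l-P_l={}&R_\omega\big(\alpha_l^-(h_{l-1}-P_{l-1})\big)+R_\omega\big((\alpha_l^+-\alpha_l^-)h_{l-1}\big)\\&+R_\omega\big((\alpha_l-\alpha_l^+)h_{l-1}\big)+(R_\omega P_l-P_l).\end{aligned}$$

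To bound the third term, note that

$$\omega^+(\alpha_l-\alpha_l^+)h_{l-1}=\frac d{dt}(\alpha_l^+h_{l-1})-\alpha_l^+\dot h_{l-1},\qquad|\dot h_{l-1}|\le\omega .$$

By (8), that term has magnitude at most $2\omega/\omega^+=2/J$. The fourth term has magnitude at most $l/J$, by (8) and $|\dot P_l|\le l\omega^-$. Moreover, the kernel of $R_\mu R_\omega$ is at most twice that of $R_\mu$, since $\omega\ge2\mu$.

Set $\Delta_l=\frac1J\sum_\nu R_\mu|h_l-P_l|$. These bounds and (10) give

$$\Delta_0=0,\qquad\Delta_l\le2\Delta_{l-1}+2\sqrt{3/J}+(l+2)/J .$$

Thus $\Delta_r\to0$ as $J\to\infty$, uniformly in $t$ and in the signal. Finally, $P_r=\pi(b^\nu)$, where $b^\nu=R_{\omega^-}a$ takes values in $\mathcal K$ and does not depend on the walk. So $(h_\pi)_\pi$ is uniformly close to $\big(\frac1J\sum_\nu R_\mu\pi(b^\nu)\big)_\pi$, which lies in the convex hull. ∎

It remains to find out which gains can be synthesized. A *walk polynomial* from $j$ to $k$ is a finite linear combination of the functions $\pi(a)$ for walks from $j$ to $k$. Every such function satisfies

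$$f(d\cdot a)=\frac{d_k}{d_j}f(a),\qquad a\in\mathcal K,\ d\in\mathcal D(a). \tag{11}$$

One example is $p_{kj}(a)$, the $kj$th entry of the matrix power $a^m$. It is positive on $\mathcal K$ by strong connectivity.

**Lemma 5.** *Every continuous function on $\mathcal K$ which satisfies (11) is a uniform limit of walk polynomials from $j$ to $k$.*

**Proof of Lemma 5:** The walk polynomials from $k$ to $k$ form an algebra which contains the constants. Suppose that all of them agree at two points $a,b\in\mathcal K$. For any labels $l$ and $s$, the function

$$\frac{p_{kl}\,a_{ls}}{p_{ks}}=\frac{p_{kl}\,a_{ls}\,p_{sk}}{p_{ks}\,p_{sk}}$$

is a ratio of two members of the algebra, so it too agrees at $a$ and $b$. This says that $b=d\cdot a$ with $d_l=p_{kl}(a)/p_{kl}(b)$. By (11), $f/p_{kj}$ then takes the same value at $a$ and $b$.

The Stone–Weierstrass theorem, applied after identifying the points which the algebra does not separate, shows that $f/p_{kj}$ lies in the closure of the algebra. Multiplying by $p_{kj}$ completes the proof. ∎

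### C. Correct observers

**Proof of Theorem 1:** Statement 3 clearly implies statement 1.

*Statement 1 implies statement 2.* By Lemma 2 there are linear maps $Z_j$ such that $(x,Z_1x,\dots,Z_mx)\in\mathcal U$ for all $x\in\mathcal X^+$. In terms of $\zeta_j=(L_jx,z_j)$, equations (1) and (2) take the form

$$\dot\zeta_k=\sum_ja_{kj}B_{kj}\zeta_j,\qquad x_k=\sum_ja_{kj}E_{kj}\zeta_j$$

with constant $B_{kj}$ and $E_{kj}$. Define $\Gamma_jx=(L_jx,Z_jx)$ for $x\in\mathcal X^+$. Fix $i$ and $r\ge0$. To each walk $\pi=(k_0,\dots,k_r,i)$ attach the linear map

$$G_\pi=E_{ik_r}B_{k_rk_{r-1}}\cdots B_{k_1k_0}\Gamma_{k_0}.$$

Let $a^{(1)},\dots,a^{(r+1)}\in\mathcal G$. The vector $B(a^{(r)})\cdots B(a^{(1)})(x,Z_1x,\dots,Z_mx)$ lies in $\mathcal U$ and has first component $A^rx$. It is annihilated by $E(a^{(r+1)})$. Therefore

$$\sum_\pi\pi(a^{(1)},\dots,a^{(r+1)})\,G_\pi=A^r\quad\text{on }\mathcal X^+ .$$

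The walk which stays at $i$ has value $1$. After $A^r$ is subtracted from its coefficient, each matrix entry of this identity is a relation at $i$. So if $(e_1,\dots,e_m)$ is hidden at $a$, then (6) gives

$$\sum_\pi\pi(a)\,G_\pi e_{o(\pi)}=A^re_i. \tag{12}$$

Now run the observer with the constant matrix $a$, starting from $x(0)=0$ and $z_j(0)=Z_je_j$. Since $L_je_j=0$, we have $\zeta_j(0)=\Gamma_je_j$. The left side of (12) is then the $r$th derivative of $x_i$ at $t=0$. Hence $x_i(t)=e^{At}e_i$, while $x(t)=0$. Lemma 1 requires that $e^{At}e_i\to0$. As $e_i\in\mathcal X^+$, this forces $e_i=0$, and $i$ was arbitrary.

*Statement 2 implies statement 3.* Write $AU=UA_+$ and $x=U\xi+x^-$, where $x^-$ lies in the stable modal subspace. Then $\dot\xi=A_+\xi$. Choose $\lambda>0$ so that $\|x^-\|\le c_0$. Agent $j$ will hold a state $\xi_j$ and put $x_j=U\xi_j$. Let $\tilde\xi$ be the stack of the errors $\tilde\xi_j=\xi_j-\xi$.

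By a *test* at agent $k$ is meant either the map $\tilde\xi\mapsto L_kU\tilde\xi_k$ or the map $\tilde\xi\mapsto\sum_\pi c_\pi\pi(a)\tilde\xi_{o(\pi)}$ for a relation at $k$. By statement 2, at each $a\in\mathcal K$ some finite set of tests is jointly injective, and it remains so near $a$. Since $\mathcal K$ is compact, there is one finite set of tests whose stacked matrix $Q(a)$ has full column rank on all of $\mathcal K$.

Let $k(s)$ be the location of the $s$th test. Let $P(a)$ be block diagonal with $s$th block $p_{1k(s)}(a)I$, and define the left inverse

$$W=(Q'P^2Q)^{-1}Q'P^2 .$$

For $d\in\mathcal D(a)$, let $D$ and $\bar D$ be block diagonal with blocks $d_jI$ and $d_{k(s)}I$ respectively. Replacing $a$ by $d\cdot a$ changes $Q$ to $\bar DQD^{-1}$ and $P$ to $d_1P\bar D^{-1}$, and so changes $W$ to $DW\bar D^{-1}$. By Lemma 5, the entries of the block $W_{js}$ can therefore be approximated by walk polynomials from $k(s)$ to $j$. Replace $W$ by such an approximation, with

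$$|W(a)Q(a)-I|\le\tfrac18,\qquad a\in\mathcal K. \tag{13}$$

A relation at $k$, prolonged by a fixed walk from $k$ to $j$, is a relation at $j$. Hence the $j$th block of $W(a)Q(a)\tilde\xi$ is a finite sum of terms of the two kinds

$$G\,\pi(a)L_kU\tilde\xi_k\qquad\text{and}\qquad G\sum_\pi c_\pi\,\pi(a)\tilde\xi_{o(\pi)}. \tag{14}$$

Here each $G$ is a constant matrix. In the first kind $\pi$ is a walk from $k$ to $j$, and in the second $(c_\pi)$ is a relation at $j$.

Agent $j$ forms a signal $f_j$ by making the following replacements in this sum.

- Each $\pi(a)L_kU\tilde\xi_k$ is replaced by the output of a relay along $\pi$ with $X=\bar A_k$ and input $L_kU\xi_k-w_k$.
- Each $\pi(a)\tilde\xi_{o(\pi)}$ is replaced by the output of a relay along $\pi$ with $X=A_+$ and input $\xi_{o(\pi)}$.

It then runs

$$\dot\xi_j=A_+\xi_j-\beta f_j,\qquad\beta=4(|A|+\lambda).$$

The resulting observer has the form (2).

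Let $f$ be the stack of the $f_j$. Let $T(t)$ be the matrix obtained from the expansion (14) of $W(a)Q(a)$ by writing $h_\pi(t)$ for each $\pi(a)$. Every relay has $|X|\le|A|$, and its input satisfies $\|\dot v-Xv\|\le c_0+\beta\|f\|$. An input of the first kind differs from $L_kU\tilde\xi_k$ by a signal of norm at most $c_0$. In terms of the second kind, the common part $\xi$ of the inputs cancels by (9). So for $\mu\ge\beta$, Lemma 3 gives

$$f=T(t)\tilde\xi+\tilde f,\qquad\|\tilde f\|\le c_0+\frac{c_1\beta}\mu\|f\|, \tag{15}$$

where $c_1$ depends only on the expansion (14). Fix $\mu\ge\max\{\beta,8c_1\beta\}$. Then use Lemma 4 and (13) to choose the $\omega_\nu$ so that $|T(t)-I|\le\frac14$ for all signals and times.

Since $\dot{\tilde\xi}=(I\otimes A_+-\beta T)\tilde\xi-\beta\tilde f$, the upper right derivative of $|\tilde\xi|$ is at most $-(\lambda+\beta/2)|\tilde\xi|+\beta|\tilde f|$. Hence

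$$\|\tilde\xi\|\le c_0+2\|\tilde f\|,\qquad\|f\|\le c_0+4\|\tilde f\| .$$

Substitution in (15) gives $\|\tilde f\|\le c_0+\frac12\|\tilde f\|$. Thus $\|\tilde\xi\|\le c_0$ on every horizon. As $x_j-x=U\tilde\xi_j-x^-$, statement 3 follows.

For the last assertion of the theorem, repeat this construction with $U=I$ and $x^-=0$. Any $\lambda$ is then allowed. ∎

**Proof of Corollary 1:** (a) For each $k$, the $k$th rows of the members of $\mathcal G$ include the vector of ones, and also that vector with any one entry $j\ne k$ set to zero. These rows span $\mathbb R^m$. Write (5) as

$$\sum_ja^{(r)}_{kj}\,\varphi_j(a^{(1)},\dots,a^{(r-1)})=0 .$$

It follows that every $\varphi_j$ vanishes, and by induction on $r$ that every $c_\pi$ is zero. So (6) imposes no restriction. Statement 2 of Theorem 1 then says that $\mathcal X^+\cap\ker L_j=0$ for all $j$, which is detectability of each $(C_j,A)$.

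(b) An arc of $\mathbb P$ from $j$ to $k$ gives the relation $a_{kj}-a_{kk}=0$. Hidden lists are therefore constant on each weak component of $\mathbb P$. They vanish if (1) is detectable from each component.

Conversely, suppose that a nonzero $v\in\mathcal X^+$ is unobservable to all agents in a component $\mathcal S$. The complete graph belongs to $\mathcal G$, and still does after any one arc between $\mathcal S$ and its complement is deleted. So the linear span of $\mathcal G$ is preserved by the map $a\mapsto d\cdot a$, where $d$ equals $-1$ on $\mathcal S$ and $1$ elsewhere. By multilinearity, (5) holds on this span. Evaluating it at $a$ and at $d\cdot a$ gives

$$\sum_\pi c_\pi\pi(a)=0,\qquad\sum_\pi c_\pi\pi(a)\,d_{o(\pi)}=0 .$$

Hence the sum of $c_\pi\pi(a)$ over the walks originating in $\mathcal S$ is zero. The list which equals $v$ on $\mathcal S$ and $0$ elsewhere is thus hidden. ∎

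### D. The best relative error

**Proof of Theorem 2:** Suppose that an observer satisfies (3). Run it from $z(0)=0$ with a constant $a\in\mathcal K$. Because $y_j(s)=\bar C_je^{\bar A_j(s-t)}L_jx(t)$, the contribution of the input $y_j$ to $x_i(t)$ has the form $F_j(t)L_jx(t)$.

Regard the $y_j$ for a moment as free inputs. The substitution $(z_j,y_j,x_j)\mapsto(d_jz_j,d_jy_j,d_jx_j)$ carries the solutions of (2) for $a$ to the solutions for $d\cdot a$. So with $d\cdot a$ in place of $a$, and with the same process trajectory,

$$x_i(t)=\sum_j\frac{d_i}{d_j}F_j(t)L_jx(t).$$

The state $x(t)$ may be any unit vector in $\mathcal X^+$. Lemma 1 therefore gives, for all $d\in\mathcal D(a)$,

$$\Big|\Big(\sum_j\frac{d_i}{d_j}F_j(t)L_j-I\Big)U\Big|\le\varepsilon+ge^{-\lambda t}|e^{-At}U| .$$

The last term tends to zero because $|e^{-At}U|$ grows at most polynomially. Hence $\varepsilon$ is at least the right side of (7).

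Conversely, let $\varepsilon$ exceed the right side of (7). Write $p(a)=(p_{i1}(a),\dots,p_{im}(a))$ and $\hat a=p(a)\cdot a$. The map $a\mapsto\hat a$ is continuous on $\mathcal K$, and $\hat b=\hat a$ exactly when $b=d\cdot a$ for some $d\in\mathcal D(a)$.

For each $a$, choose matrices $F_j$ which make the inner supremum in (7) smaller than $\varepsilon$, and put $G_j^a=F_j/p_{ij}(a)$. By (11), the inequality

$$\Big|\Big(\sum_jp_{ij}(b)G_j^aL_j-I\Big)U\Big|<\varepsilon \tag{16}$$

holds for all $b\in\mathcal K$ with $\hat b=\hat a$. The set of $b\in\mathcal K$ which violate (16) is compact, so its image under $b\mapsto\hat b$ is a compact set which misses $\hat a$. Thus (16) holds whenever $\hat b$ is in a certain neighborhood of $\hat a$.

Cover the image of $\mathcal K$ by finitely many such neighborhoods, belonging to points $a_s$. Let $\psi_s$ be a subordinate continuous partition of unity, and define

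$$F_j(b)=p_{ij}(b)\sum_s\psi_s(\hat b)\,G_j^{a_s}.$$

The entries of $F_j$ are continuous and satisfy (11) with $k=i$. By convexity, $|(\sum_jF_j(b)L_j-I)U|<\varepsilon$ on $\mathcal K$. Lemma 5 now provides finitely many walks $\pi$ ending at $i$, and constant matrices $F_\pi$, such that

$$\max_{b\in\mathcal K}\Big|\Big(\sum_\pi\pi(b)F_\pi L_{o(\pi)}-I\Big)U\Big|<\varepsilon .$$

Choose $\lambda$ with $\|x^-\|\le c_0$, where $x^-$ is the stable part of $x$. Along each of these walks install a relay with input $w_{o(\pi)}$, matrix $X=\bar A_{o(\pi)}$ and $\mu=2(|A|+\lambda)$. Let $\bar u_\pi$ be its output, and put $x_i=\sum_\pi F_\pi\bar u_\pi$.

By Lemma 3, $\|x_i-Tx\|\le c_0$, where $T(t)=\sum_\pi h_\pi(t)F_\pi L_{o(\pi)}$ is uniformly bounded. By Lemma 4 and convexity, the rates can be chosen so that $|(T(t)-I)U|\le\varepsilon$ for all signals and times. Then

$$|x_i-x|\le\varepsilon|x-x^-|+c_0e^{-\lambda t}\le\varepsilon|x|+c_0e^{-\lambda t}.$$

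This establishes (7).

For the last assertion it is enough to show that every $d\in\mathcal D(a)$ is constant, since joint observability then allows $\sum_jF_jL_j=I$. If $\tau_D>0$, then $a$ and $d\cdot a$ are zero-one matrices with the same support, so $d_j=d_k$ along every arc. If in-degrees equal out-degrees, then $\sum_{j,k}b_{jk}\ln(d_j/d_k)=0$ for all $b\in\mathcal K$. Subtracting the cases $b=d\cdot a$ and $b=a$ gives

$$\sum_{j,k}a_{jk}\Big(\frac{d_j}{d_k}-1\Big)\ln\frac{d_j}{d_k}=0 .$$

Each term is nonnegative, so again $d_j=d_k$ along every arc. In both cases strong connectivity makes $d$ constant. ∎

Theorem 3 now reduces to an extremal problem.

**Lemma 6.** *Let $m\ge3$, and let $\mathcal K$ be the convex hull of all strongly connected graphs. For $i\ne j$, the maximum of $d_i/d_j$ over $a\in\mathcal K$ and $d\in\mathcal D(a)$ is $\Lambda=\phi^{2m-4}$.*

**Proof of Lemma 6:** Relabel the agents so that $d_1\le\dots\le d_m$, and set $s_l=d_1+\dots+d_l$. The entries of $d\cdot a$ are at most $1$, so $a_{jk}\le d_k/d_j$. For $l<m$, every strongly connected graph has an arc leaving $\{1,\dots,l\}$, so $\sum_{k\le l<j}a_{jk}\ge1$. Together these give

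$$\frac1{s_l}\le\sum_{j>l}\frac1{d_j},\qquad1\le l\le m-1. \tag{17}$$

Multiply the first of these inequalities by $d_2$, and the $l$th by $d_{l+1}-d_l\ge0$ for $l\ge2$. Adding them yields

$$\sum_{j=2}^{m-1}d_j\Big(\frac1{s_{j-1}}-\frac1{s_j}\Big)+\frac{d_m}{s_{m-1}}\le m-1 .$$

Put $\rho_j=s_j/s_{j-1}$ and $\theta=d_m/s_{m-1}$. The last inequality in (17) says that $\theta\le1$, and the preceding display becomes

$$\sum_{j=2}^{m-1}\big(\rho_j+\rho_j^{-1}-3\big)\le1-\theta .$$

The function $e^u+e^{-u}-3$ is convex. At $u=2\ln\phi$ it vanishes and has slope $\sqrt5$. Hence $\rho+\rho^{-1}-3\ge\sqrt5\,(\ln\rho-2\ln\phi)$ for all $\rho>0$. Using $\ln\theta\le\theta-1\le0$, we obtain

$$\ln\frac{d_m}{d_1}=\ln\theta+\sum_{j=2}^{m-1}\ln\rho_j\le\ln\Lambda+\ln\theta+\frac{1-\theta}{\sqrt5}\le\ln\Lambda .$$

To attain this bound, take

$$d_1=1,\qquad d_j=\phi^{2j-3}\ \ (1<j<m),\qquad d_m=\phi^{2m-4},\qquad a_{jk}=\min\{1,d_k/d_j\}.$$

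From $\phi^2=\phi+1$ it follows that $s_l=\phi^{2l-2}$ for $l<m$ and that every inequality in (17) is an equality. Thus the weights $a_{jk}$ on the arcs $k\to j$ with $k<j$ carry exactly one unit out of each set $\{1,\dots,l\}$. They form an acyclic unit flow from $1$ to $m$, and hence a convex combination of paths from $1$ to $m$.

Any such path, together with all self-arcs and all arcs from higher to lower labels, is a strongly connected graph. Therefore $a\in\mathcal K$. Also $d\cdot a=a'$ belongs to $\mathcal K$, because reversing all arcs preserves strong connectivity. Finally $d_m/d_1=\Lambda$, and by relabeling any two distinct agents can play the roles of $m$ and $1$. ∎

**Proof of Theorem 3:** (a) Let $v\in\mathcal X^+$ be a unit vector with $L_kv=0$ for $k\ne j$. By Lemma 6 there is an $a$ for which $\mathcal D(a)$ contains a vector with $d_i/d_j=\Lambda$. It also contains the vector of ones. Given $F_1,\dots,F_m$, let $\varepsilon$ be the inner supremum in (7) and put $u=F_jL_jv$. Then $|u-v|\le\varepsilon$ and $|\Lambda u-v|\le\varepsilon$, so

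$$\Lambda-1=|(\Lambda u-v)-\Lambda(u-v)|\le(\Lambda+1)\varepsilon .$$

Hence $\varepsilon_i\ge(\Lambda-1)/(\Lambda+1)=\varepsilon^*$.

(b) By hypothesis, $I=\sum_j\Pi_j$, where the $\Pi_j$ are orthogonal projections with mutually orthogonal ranges and the range of $\Pi_j$ lies in the row space of $L_j$. Fix $a\in\mathcal K$. Let $\alpha_j$ and $\beta_j$ be the infimum and supremum of $d_i/d_j$ over $\mathcal D(a)$.

If $d,\bar d\in\mathcal D(a)$, then the entrywise quotient $\bar d/d$ belongs to $\mathcal D(d\cdot a)$. Lemma 6 therefore gives $\beta_j\le\Lambda\alpha_j$. Choose $F_j$ so that $F_jL_j=2\Pi_j/(\alpha_j+\beta_j)$. The inner supremum in (7) is then at most

$$\max_j\frac{\beta_j-\alpha_j}{\beta_j+\alpha_j}\le\varepsilon^* .$$

Since $a$ was arbitrary, $\varepsilon_i\le\varepsilon^*$. ∎

## VI. Concluding Remarks

The results isolate a feature of the observer in [1] which cannot be simplified away. Event times can be dispensed with, at least under a dwell time [5]. But a continuous-time linear observer cannot in general also keep its coefficients fixed when its neighbors change. The difference between the two situations is a single relation. If each agent $k$ has the same number $m_k$ of neighbors in every graph of $\mathcal G$, then $\sum_ja_{kj}-m_ka_{kk}=0$ is a relation. Hidden lists then satisfy $\sum_ja_{kj}(e_j-e_k)=0$, so they are constant, and by joint observability they vanish.

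The observers constructed here are meant to show that the lower bounds are exact. Their dimensions and gains can be very large, and delays and measurement noise have not been considered. It would be useful to know how quickly the dimension must grow as the relative error approaches $\varepsilon_i$. A second question concerns Theorem 1. Finitely many relations suffice to verify its condition whenever the condition holds, but no bound on their length has been given for a general family $\mathcal G$. Such a bound would turn the condition into a finite test.

## References

[1] L. Wang, A. S. Morse, D. Fullmer, and J. Liu. A hybrid observer for a distributed linear system with a changing neighbor graph. In *Proc. 56th IEEE Conference on Decision and Control*, pages 1024–1029, 2017. arXiv:1706.04235.

[2] L. Wang and A. S. Morse. A distributed observer for a time-invariant linear system. *IEEE Transactions on Automatic Control*, 63(7):2123–2130, 2018. arXiv:1609.05800.

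[3] S. Park and N. C. Martins. Design of distributed LTI observers for state omniscience. *IEEE Transactions on Automatic Control*, 62(2):561–576, 2017.

[4] L. Wang, J. Liu, and A. S. Morse. A hybrid observer for estimating the state of a distributed linear system. arXiv:2208.02936, 2022.

[5] L. Wang, J. Liu, and A. S. Morse. A distributed observer for a continuous-time linear system with time-varying network. arXiv:2003.02134, 2020.

[6] L. Wang, J. Liu, B. D. O. Anderson, and A. S. Morse. Split-spectrum based distributed state estimation for linear systems. arXiv:2210.01232, 2022.

[7] T. Liu and J. Huang. Distributed exponential state estimation of linear systems over jointly connected switching networks. arXiv:2205.00218, 2022.

[8] S. Koo, J. G. Lee, and H. Shim. On stability of a distributed observer over switching networks: The case of commutative coupling. arXiv:2609.26065, 2026.

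[9] A. Mitra, J. A. Richards, S. Bagchi, and S. Sundaram. Distributed state estimation over time-varying graphs: Exploiting the age-of-information. arXiv:2001.07006, 2020.

[10] B. Ingalls, E. D. Sontag, and Y. Wang. An infinite-time relaxation theorem for differential inclusions. *Proceedings of the American Mathematical Society*, 131(2):487–499, 2003.

[11] H. J. Sussmann. Single-input observability of continuous-time systems. *Mathematical Systems Theory*, 12:371–393, 1979.

[12] A. Drucker. High-confidence predictions under adversarial uncertainty. *ACM Transactions on Computation Theory*, 5(3), 2013.

[13] G. M. Engel and H. Schneider. Cyclic and diagonal products on a matrix. *Linear Algebra and its Applications*, 7:301–335, 1973.
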